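\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\hypersetup{colorlinks=true,citecolor=blue}

\begin{document}
\title{How Many Controls? Near-Minimax Treatment Effects for Every Sparsity Pattern in a Gaussian Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sample stratified on treatment status, with at least as many controls as treated units. The covariates are Gaussian with a known common covariance, and the control outcome is linear with normal errors. For every sparsity pattern imposed on the norm-bounded outcome and propensity coefficients, one formula gives the minimax risk for the average treatment effect on the treated, up to a factor that is subpolynomial in the numbers of controls and covariates. If the number of controls is at least the square of the number treated, the propensity score need not be sparse, and the formula holds for every bounded outcome class that is closed under shrinking coefficients and changing their signs.
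\end{abstract}

\newpage

\section{Introduction}

A researcher who samples treated units and controls separately has to decide how large each stratum should be. Often only one of the two sizes can be chosen. When the treatment is rare, as with the death of a prominent collaborator in \citet{Azoulay}, all treated units are already in the data, and the only way to obtain more information is to add controls.

\citet{HHRS} study this design. They show that the average treatment effect on the treated (ATT) can be estimated by imputing the untreated outcome of each treated unit, whereas the average treatment effect (ATE) must be reweighted. In their asymptotic variance for the ATT, the contribution of the controls is small once the controls are a large multiple of the treated. Their calculation holds the covariates fixed. With many covariates, the controls must also reveal which covariates matter. How many controls this takes depends on what is known about the coefficients, for example that they are sparse, or sparse by groups, or arranged along a hierarchy or a network.

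Minimax theory has treated such restrictions separately. For ordinary sparsity there are estimators by \citet{BCH} and \citet{AIW}, and lower bounds by \citet{CaiGuo} and \citet{BCNZ}. The bias due to observed confounders is an inner product of two coefficient vectors. Rates for quadratic and bilinear functionals are known for quadratically convex classes \citep{DN}, for $\ell_q$ and Besov bodies \citep{CaiLow}, and for sparse vectors \citep{CCT,GWCL}. For a general family of supports, the overlap of two randomly drawn supports gives a lower bound in testing problems \citep{IS,ABDL}. We know of no estimator that has been shown to match such a bound for every family.

We give a general answer for Gaussian covariates with a known common covariance and a linear control outcome with normal errors. Let there be $p$ covariates, $n_1$ treated units and $n_0\geq n_1$ controls. Suppose that the outcome and propensity coefficients have norm at most one and obey a known sparsity pattern, which can be any family of supports. The minimax absolute error for the ATT is then
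\[
\frac{1}{\sqrt{n_1}}+\sqrt{\frac{d}{n_0n_1}},
\]
up to a factor $\exp(C\sqrt{\log(n_0+p)})$ in the second term and a constant in the first. Here $d$ is an effective number of covariates, defined in (\ref{eq:d}) by the exponential moment of an overlap. Up to such a factor, $\sqrt{n_1}$-consistency is possible exactly when there are at least $d$ controls. If any $k$ covariates may matter, the threshold is $\min(p,k^2,kn_1)$, so as many as $k$ controls per treated unit can be necessary. An imputation estimator attains the bound after a suitable selection of covariates.

The same formula applies to any class of outcome coefficients in the unit ball that is closed under shrinking coordinates and changing signs, in two designs. In the first, $n_0=n_1$ and the propensity coefficients lie in the same class. In the second, $n_0\geq n_1^2$ and they are only bounded in norm. The ATE behaves differently. If the treated outcome follows the same kind of model and at most half of the population is treated, controls beyond the first $n_1$ improve its minimax risk by at most the subpolynomial factor.

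The main step is to select covariates without exploiting any particular pattern. We measure how visible a random coefficient vector is by an entropic self-transport value. This value is superadditive when the vector is split into pieces. We show that the data locate a piece that carries a substantial share of it. Removing such pieces repeatedly exhausts the value, and a vector with a small value and a large norm would contradict the definition of $d$.\footnote{Several ingredients are borrowed. The representation of the self-transport value by a kernel norm appears in \citet{Feydy}. The comparison of posterior draws with prior draws is the planting argument of \citet{ACO}, in the form used by \citet{MNSZ}. Overlap criteria for Gaussian models are studied by \citet{FP}, and repeated removal of pieces recalls \citet{FKNP}. Taking the union of two selected sets is the double selection of \citet{BCH}. In related work, \citet{BI} treat the detection of a submatrix, \citet{JP} study the trade-off between two sample sizes in Gaussian testing problems, and \citet{HanDing} study the efficiency and double robustness of imputation.}

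\section{Unconfounded Treatment with Many Covariates}

The treatment $D$ is independent of the potential outcomes given $X\in\mathbb{R}^p$, and $Y$ is the observed outcome. We have independent random samples of sizes $n_0\geq n_1\geq4$ from the strata $D=0$ and $D=1$. Both sizes are even, for convenience. The covariates have been standardized by their known covariance, and all restrictions refer to these coordinates:
\begin{equation}
X\mid D=0\sim N(m,I),\qquad X\mid D=1\sim N(m+\mu,I).
\label{eq:X}
\end{equation}
The propensity score is therefore a logit with slope $\mu$, and stratification changes only its intercept. The outcomes satisfy $\operatorname{Var}(Y\mid D=1)\leq2$ and
\begin{equation}
Y\mid X,D=0\sim N(\beta_0(X),\sigma^2),\qquad \beta_0(X)=\alpha+\ip{X}{b},\qquad\sigma\leq1.
\label{eq:Y}
\end{equation}
The parameters $m,\mu,\alpha,b,\sigma$ are unknown. Both $b$ and $\mu$ lie in the Euclidean unit ball $\mathcal{B}$. The bound on $\mu$ is the overlap condition.

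Prior knowledge takes the form $b\in\mathcal{F}$ and $\mu\in\mathcal{W}$. A nonempty set $\mathcal{F}\subset\mathcal{B}$ is \textit{solid} if $b\in\mathcal{F}$ and $|\tilde b_j|\leq|b_j|$ for all $j$ imply $\tilde b\in\mathcal{F}$. It need not be convex or invariant under permutations. A \textit{sparsity pattern} is any nonempty family $\mathcal{S}$ of subsets of $\{1,\dots,p\}$. It defines the solid class
\[
\mathcal{F}_{\mathcal{S}}\equiv\{b\in\mathcal{B}:\text{the support of $b$ is contained in some }S\in\mathcal{S}\}.
\]
We consider three cases.
\begin{itemize}
\item[(A)] $\mathcal{F}=\mathcal{W}=\mathcal{F}_{\mathcal{S}}$ for any pattern $\mathcal{S}$, and $n_0\geq n_1$.
\item[(B)] $\mathcal{F}=\mathcal{W}$ is any solid class, and $n_0=n_1$.
\item[(C)] $\mathcal{F}$ is any solid class, $\mathcal{W}=\mathcal{B}$, and $n_0\geq n_1^2$.
\end{itemize}

A \textit{profile of size} $s$ is a finitely supported random vector $T\in[0,1]^p$ such that, with probability one, $\sum_jT_j=s$ and $(\sqrt{T_j/n_0})_{j\leq p}\in\mathcal{F}$. It describes a random set of outcome coefficients, $T_j=n_0b_j^2$, none of which is large enough to be significant on its own. Let $T'$ be an independent copy of $T$. The \textit{effective number of covariates} is
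\begin{equation}
d=d(n_0,n_1)\equiv\max\left\{1,\ \sup\frac{s^2}{1+s/n_1+\log E\exp\ip{T}{T'}}\right\},
\label{eq:d}
\end{equation}
where the supremum is over all profiles of all sizes. It is large when much signal can be placed so that two independent placements rarely have much in common. Because $s\leq n_0$, we have $d\leq n_0n_1$.

Throughout, $c$ and $C$ are positive universal constants and
\[
\Gamma\equiv\exp\big(C\sqrt{\log(n_0+p)}\big).
\]
If $p$ is at most polynomial in $n_0$, then $\Gamma=n_0^{o(1)}$. For a set $A$ of indices, $b_A$ is the vector $b$ with the coordinates outside $A$ set to zero.

\subsection{Average Treatment Effect on the Treated (ATT)}

The ATT is
\[
\gamma=E[Y-\beta_0(X)\mid D=1]=E[Y\mid D=1]-E[Y\mid D=0]-\ip{\mu}{b}.
\]
Its minimax risk is $R_{ATT}\equiv\inf_{\hat\gamma}\sup E|\hat\gamma-\gamma|$, with the supremum over all distributions above for which $b\in\mathcal{F}$ and $\mu\in\mathcal{W}$.

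To construct an estimator, split each stratum in half. Use the first halves to select one set of covariates from their covariances with the control outcome, and another from the difference in covariate means. Let $A$ be the union. The selection rule is that of Lemma \ref{lem:select} in the Appendix, and the second set can be omitted in case (C). In the second halves, let $\hat b$ be the sample covariance of $X$ and $Y$ among the controls, and compute
\begin{equation}
\frac{2}{n_1}\sum_{i:\,D_i=1}\big(Y_i-\hat\beta_0(X_i)\big),\qquad
\hat\beta_0(x)\equiv\bar Y_0+\ip{x-\bar X_0}{\hat b_A},
\label{eq:est}
\end{equation}
where $\bar X_0$ and $\bar Y_0$ are control means. Exchange the halves, and let $\hat\gamma$ be the average of the two results.

\begin{proposition}
\label{prop:ATT}
In model (\ref{eq:X})--(\ref{eq:Y}), and in each of cases (A), (B) and (C),
\[
c\left(\frac{1}{\sqrt{n_1}}+\sqrt{\frac{d}{n_0n_1}}\right)\leq R_{ATT}\leq\frac{C}{\sqrt{n_1}}+\Gamma\sqrt{\frac{d}{n_0n_1}}.
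\]
The estimator $\hat\gamma$ attains the upper bound.
\end{proposition}

The constants do not depend on the class. Selecting covariates and then imputing is therefore nearly optimal for every pattern.

\begin{remark}
The selection rule depends on $\mathcal{F}$ and is obtained from the minimax theorem. We do not claim that it can be computed efficiently, or that the factor $\Gamma$ is necessary. When $\mathcal{W}=\mathcal{B}$ and $n_1\leq n_0<n_1^2$, the lower bound still holds, but our upper bound has the additional term $C\sqrt{n_1/n_0}$. We do not settle that case.
\end{remark}

\subsection{Average Treatment Effect (ATE)}

Suppose that the treated outcome also follows a model of the form (\ref{eq:Y}), with slope $b_1$ and its own intercept and variance. Let $\pi$ be the population fraction treated, which we take as known. The ATE is
\[
\beta=E[Y\mid D=1]-E[Y\mid D=0]-\pi\ip{\mu}{b}-(1-\pi)\ip{\mu}{b_1}.
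\]
Let $R_{ATE}$ be its minimax absolute error when $b$, $b_1$ and $\mu$ all lie in $\mathcal{F}$.

\begin{proposition}
\label{prop:ATE}
In this model, let $\mathcal{F}$ be any solid class and let $\pi\leq1/2$. For every $n_0\geq n_1$,
\[
c\left(\frac{1}{\sqrt{n_1}}+\frac{\sqrt{d(n_1,n_1)}}{n_1}\right)\leq R_{ATE}\leq\frac{C}{\sqrt{n_1}}+\Gamma\,\frac{\sqrt{d(n_1,n_1)}}{n_1},
\]
where $\Gamma$ can be evaluated at $n_0=n_1$.
\end{proposition}

Adding controls can thus remove the cost of many covariates for the ATT. It cannot do so for the ATE, because controls carry no information on $b_1$ or on the covariate mean of the treated.

\subsection{Asymptotic Distribution}

With enough controls, $\hat\gamma$ behaves as if $\beta_0$ were known.

\begin{proposition}
\label{prop:CLT}
Consider a sequence of models (\ref{eq:X})--(\ref{eq:Y}) in case (A) or (C). If $n_0/n_1\to\infty$ and $\Gamma^2d/n_0\to0$, then uniformly over the model
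\[
\sqrt{n_1}(\hat\gamma-\gamma)=\frac{1}{\sqrt{n_1}}\sum_{i:\,D_i=1}\big(Y_i-\beta_0(X_i)-\gamma\big)+o_p(1).
\]
If instead $d/n_0\to\infty$, then $\sqrt{n_1}R_{ATT}\to\infty$.
\end{proposition}

If $n_1\to\infty$ and the Lindeberg condition holds, the leading term is asymptotically normal with variance $\operatorname{Var}(Y-\beta_0(X)\mid D=1)$. After the change of normalization, this is the part of the ATT variance in \citet{HHRS} that comes from the treated stratum.

\section{Sparsity Patterns}

Evaluating (\ref{eq:d}) requires no further statistical argument. We illustrate this for three patterns:
\begin{center}
\begin{tabular}{ll}
\hline
Covariates that may matter & $d_0$\\
\hline
any $k$ of the $p$ & $\min(p,\ k^2,\ kn_1)$\\
any $g$ of $M$ disjoint groups of size $k$ & $gk+\min(p,\ g^2k,\ g\sqrt{k}\,n_1)$\\
any $k\times k$ submatrix of an $M\times M$ array & $k^2+\min(p,\ k^3,\ k^{3/2}n_1)$\\
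\hline
\end{tabular}
\end{center}
In the second row $p=Mk$, and in the third $p=M^2$.

\begin{proposition}
\label{prop:ex}
If $\mathcal{S}$ consists of $L$ sets of size at most $K\geq1$, then for $\mathcal{F}=\mathcal{F}_{\mathcal{S}}$,
\begin{equation}
d\leq2K+\min\big(p,\ 2K\log L,\ n_1\sqrt{2K\log L}\big).
\label{eq:count}
\end{equation}
For each pattern in the table, $c\leq d/\min(d_0,n_0n_1)\leq C\log(2p)$.
\end{proposition}

Consider the first row with $p\geq k^2$ and $k\leq n_0$, and ignore subpolynomial factors. If $n_1\geq k$, the error due to the covariates is $k/\sqrt{n_0n_1}$, so the two strata enter through their product. If $n_1<k$, it is $\sqrt{k/n_0}$, and only controls reduce it.

\begin{remark}
Counting supports does not determine $d$. Divide the covariates into $k$ blocks of size $2k$, and allow any $k$ covariates from a single block. As under ordinary sparsity, the supports have size $k$ and their number lies between $2^k$ and $p^k$. Applying (\ref{eq:count}) to the family of blocks gives $d\leq Ck\log(2k)$. Ordinary sparsity with the same $p$ and $n_1\geq k$ has $d\geq ck^2$.
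\end{remark}

\section{Conclusion}

In a Gaussian linear model with known covariance, the quantity (\ref{eq:d}) determines, up to a subpolynomial factor, how many controls the ATT requires under any sparsity pattern. An imputation estimator with selected covariates attains the corresponding rate. When at most half of the population is treated, the rate for the ATE is set by the treated stratum. Unknown covariance matrices and non-Gaussian covariates are outside the scope of these results.

\newpage
\appendix
\section{Appendix}

\subsection{Useful Lemmas}

The constants $c$ and $C$, including the one in $\Gamma$, may change from line to line. Put
\[
N\equiv n_0+p,\qquad\mathcal{U}\equiv\sqrt{n_0}\,\mathcal{F},\qquad s_0\equiv10(\sqrt d+d/n_1),\qquad t_0\equiv s_0^2/d.
\]
Then $s_0\leq20d$, $t_0\geq100$ and $s_0/n_1\leq t_0/10$. By (\ref{eq:d}), every profile of size $s_0$ satisfies
\begin{equation}
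\log E\exp\ip{T}{T'}\geq t_0-1-s_0/n_1\geq t_0/2.
\label{eq:hyp}
\end{equation}

We write $\xi$ and $\xi'$ for independent standard normal vectors, $KL$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. The Donsker--Varadhan inequality states that $KL(P\|Q)\geq E_Pf-\log E_Qe^f$. Absolute values and inequalities between vectors are coordinatewise. A random vector is \textit{symmetric} if it is finitely supported and its law is unchanged by any sign change of coordinates. A function is \textit{even} if it is unchanged by such sign changes.

For a finitely supported $U$ with independent copy $U'$, define
\begin{equation}
G(U)\equiv\min_{h>0}\Big\{\log E\big[h(U)h(U')e^{\ip{U}{U'}}\big]-2E\log h(U)\Big\}.
\label{eq:G}
\end{equation}

\begin{lemma}
\label{lem:G}
The minimum in (\ref{eq:G}) is attained, and $G$ has the following properties.
\begin{itemize}
\item[(a)] $G(U)\leq\max\|U\|^2$. Also $G(U)\geq E\ip{V}{V'}-I(V;V')$ for every pair $(V,V')$ whose marginals both equal the law of $U$.
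\item[(b)] $G(U)\leq KL(\sqrt2U+\xi\,\|\,\xi)$.
\item[(c)] If $U$, $W_1$ and $W_2$ are each symmetric and $|W_1|+|W_2|\leq|U|$ almost surely, then $G(U)\geq G(W_1)+G(W_2)$. Taking $W_2=0$ shows that $G$ is monotone.
\item[(d)] If $U$ is symmetric with values in $\mathcal{U}\cap[-1,1]^p$ and $\Pr(\|U\|^2\geq2s_0)\geq1/4$, then $G(U)\geq t_0/10$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:round}
Let $V$ be symmetric, $y=V+\xi$ and $q>0$. Define $w_j(y)\equiv y_j^2E[V_j^2\mid y]$ and, for a fixed vector $v$, define $H(v)\equiv\{j:Ew_j(v+\xi)\geq q\}$. Then $w_j$ and $H$ are even, and
\[
G\big(\sqrt2\,V_{H(V)}\big)\geq2G(V/\sqrt2)-4qE\|V\|^2-4.
\]
\end{lemma}

\begin{lemma}
\label{lem:smooth}
Let $w\geq0$, and suppose that $w(v+\xi)$ has mean $\theta>0$ and second moment at most $B^2$. For $K\geq\max\{1,2\log(B/\theta)\}$, put $\bar w(x)\equiv Ew(x+\sqrt{1-1/K}\,\xi')$. Then $\bar w(v+\xi/\sqrt K)$ has mean $\theta$, and it is at least $\theta/2$ with probability at least $1/(4e^2)$.
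\end{lemma}

\begin{lemma}
\label{lem:half}
There is a randomized rule that maps at most $\Gamma$ independent draws from $N(u,I)$ to a set $A$ with $|A|\leq\Gamma d$, and that satisfies $\Pr(\|u_{A^c}\|^2\geq2s_0)\leq1/2$ for every $u\in\mathcal{U}\cap[-1,1]^p$ with $\|u\|^2\leq4s_0$.
\end{lemma}

\begin{lemma}
\label{lem:select}
There is a randomized rule that maps one draw from $N(u,I)$ to a set $A$ with $|A|\leq\Gamma d$, and that satisfies $E\|u_{A^c}\|^2\leq\Gamma s_0$ for every $u\in\mathcal{U}$.
\end{lemma}

\begin{lemma}
\label{lem:lik}
For $\|b\|<1$ and $\tau\in\mathbb{R}$, let $Q_{b,\tau}$ be the law of $(X,Y)$ when $Y\sim N(0,1)$ and $X=(\tau+Y)b+(I-bb^\top)^{1/2}\xi$. Then $X\sim N(\tau b,I)$ and $Y\mid X\sim N(\ip{X-\tau b}{b},1-\|b\|^2)$. With $\rho=\ip{b}{b'}$,
\[
\int\frac{dQ_{b,\tau}}{dQ_{0,0}}\frac{dQ_{b',\tau}}{dQ_{0,0}}\,dQ_{0,0}=\frac{1}{1-\rho}\exp\Big(\frac{\tau^2\rho}{1-\rho}\Big).
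\]
\end{lemma}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:G}]
Let $\zeta=(\xi+\mathrm{i}\xi')/\sqrt2$ and $e_u(z)\equiv\exp(\sum_ju_jz_j)$ for $z\in\mathbb{C}^p$. Give the real span of the functions $e_u$, $u\in\mathbb{R}^p$, the norm $\|\Psi\|^2=E|\Psi(\zeta)|^2$. The inner product of $e_u$ and $e_{u'}$ is $e^{\ip{u}{u'}}$, so the inner product of $\Psi$ and $e_u$ is $\Psi(u)$.

The objective in (\ref{eq:G}) is unchanged when $h$ is rescaled. We may therefore maximize $E\log h(U)$ over nonnegative $h$ on the support of $U$ with $E[h(U)h(U')e^{\ip{U}{U'}}]\leq1$. This set is compact, and it is convex because the kernel is positive semidefinite. By strict concavity there is a unique maximizer $h$, and it is positive. Put $\Phi\equiv E[h(U)e_U]$. The constraint binds, and the first-order condition is $h\Phi=1$ on the support. Hence
\[
\|\Phi\|=1,\qquad G(U)=-2E\log h(U)=2E\log\Phi(U).
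\]
The function $\Phi$ is positive on $\mathbb{R}^p$. If $U$ is symmetric, uniqueness implies that $h$ and $\Phi$ are even. If $\Psi$ is positive on $\mathbb{R}^p$ and $\|\Psi\|\leq1$, the Cauchy--Schwarz inequality gives $E[h(U)\Psi(U)]\leq1$. By Jensen's inequality,
\begin{equation}
G(U)\geq2E\log\Psi(U).
\label{eq:dual}
\end{equation}

(a) For the upper bound, use the constant function in (\ref{eq:G}). For the lower bound, apply the Donsker--Varadhan inequality to the law of $(V,V')$, the product of its marginals, and the function $\log h(v)+\log h(v')+\ip{v}{v'}$.

(b) The right side equals $KL(U+\zeta\,\|\,\zeta)$. Since $E|\Phi(\zeta)|^2=1$, this is at least $E\log|\Phi(U+\zeta)|^2$. For fixed $u$ and $\zeta$, the function $\lambda\mapsto\log|\Phi(u+\lambda\zeta)|$ is subharmonic on $\mathbb{C}$. Its average over $|\lambda|=1$ is thus at least $\log\Phi(u)$. For such $\lambda$, the vector $\lambda\zeta$ has the law of $\zeta$. It follows that $E\log|\Phi(U+\zeta)|^2\geq2E\log\Phi(U)$.

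(c) Let $\Phi_1$ and $\Phi_2$ be the functions associated with $W_1$ and $W_2$. Attach new independent random signs to $|W_1|$ and $|W_2|$ to obtain $\tilde W_1$ and $\tilde W_2$. With primes denoting an independent copy of all variables, the squared norm of $E[h(U)\,e_{\tilde W_1}\otimes e_{\tilde W_2}]$ is
\begin{multline*}
E\Big[h(U)h(U')\prod_j\cosh(W_{1j}W_{1j}')\cosh(W_{2j}W_{2j}')\Big]\\
\leq E\Big[h(U)h(U')\prod_j\cosh(U_jU_j')\Big]=1.
\end{multline*}
The inequality uses $\cosh x\cosh x'\leq\cosh(|x|+|x'|)$. The equality holds because $U$ is symmetric and $h$ is even. Take the inner product with the unit vector $\Phi_1\otimes\Phi_2$. Since $\Phi_1$ and $\Phi_2$ are even, we get $E[h(U)\Phi_1(W_1)\Phi_2(W_2)]\leq1$. Jensen's inequality gives the claim.

(d) Let $\tilde U$ have the law of $U$ given $\|U\|^2\geq2s_0$. Let $\tilde\Phi$ be its associated function, and let $\tilde h$ be its minimizer, rescaled so that $E\tilde h(\tilde U)=1$. Then $E\log\tilde h(\tilde U)\leq0$, so
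\[
G(\tilde U)\geq\log E\Big[\tilde h(\tilde U)\tilde h(\tilde U')\prod_j\cosh(\tilde U_j\tilde U_j')\Big].
\]
Put $T_j=s_0\tilde U_j^2/\|\tilde U\|^2\leq\tilde U_j^2/2$. Under the law reweighted by $\tilde h$, solidity makes $T$ a profile of size $s_0$. Because $\log\cosh x\geq x^2/4$ on $[-1,1]$, the product above is at least $\exp\ip{T}{T'}$. By (\ref{eq:hyp}), $G(\tilde U)\geq t_0/2$. Now apply (\ref{eq:dual}) with $\Psi=(1+\tilde\Phi)/2$. Use $\Psi\geq\tilde\Phi/2$ on the conditioning event and $\Psi\geq1/2$ elsewhere. This gives $G(U)\geq t_0/8-2\log2\geq t_0/10$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Evenness follows from the symmetry of $V$. Let $\nu$ be the law of $V$. Put $\ell_v(y)=\exp(\ip{v}{y}-\|v\|^2/2)$ and $\ell=\sum_v\nu(v)\ell_v$. Draw $V'$ from the conditional law of $V$ given $y$, independently of $V$ given $y$, and define
\[
O\equiv E\ip{V}{V'}=E\|E[V\mid y]\|^2=E\|\nabla\log\ell(y)\|^2.
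\]
The Gaussian logarithmic Sobolev inequality \citep{Gross} states that $KL(y\,\|\,\xi)\leq\frac12E\|\nabla\log\ell(y)\|^2$. With Lemma \ref{lem:G}(b), it gives
\begin{equation}
O\geq2G(V/\sqrt2).
\label{eq:O}
\end{equation}

Next we bound $I(V;V')$. Let $Z$ be the least nonnegative integer with $\ell(y)\geq e^{-Z}$. Since $\ell$ is the likelihood ratio of $y$, we have $\Pr(Z>k)\leq e^{-k}$ for integers $k\geq0$. Hence $EZ\leq2$. The entropy of $Z$ is at most that of a geometric variable with mean 2, which is less than 2. Moreover
\[
\Pr(V=v,V'=v',Z=k)\leq\nu(v)\nu(v')e^kE[\ell_v(\xi)\ell_{v'}(\xi)]=\nu(v)\nu(v')e^{k+\ip{v}{v'}}.
\]
The relative entropy of $(V,V',Z)$ with respect to the product of its three marginals is therefore at most $O+4$. Dropping $Z$, we obtain
\begin{equation}
I(V;V')\leq O+4.
\label{eq:I}
\end{equation}

Given $(|V|,|V'|,y)$, all signs are independent, and the conditional mean of $V_jV_j'$ is
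\[
|V_j|\tanh(|V_jy_j|)\,|V_j'|\tanh(|V_j'y_j|)\in\big[0,\,V_j^2V_j'^2y_j^2\big].
\]
The sets $H(V)$ and $H(V')$ depend only on $|V|$ and $|V'|$. Consequently
\[
O-E\ip{V_{H(V)}}{V'_{H(V')}}\leq2\sum_jE\big[1\{j\notin H(V)\}V_j^2w_j(y)\big]\leq2qE\|V\|^2.
\]
Passing from $V$ to $V_{H(V)}$, and likewise for $V'$, cannot increase mutual information. Lemma \ref{lem:G}(a) and (\ref{eq:I}) now give
\[
G\big(\sqrt2\,V_{H(V)}\big)\geq2\big(O-2qE\|V\|^2\big)-(O+4).
\]
The result follows from (\ref{eq:O}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
The mean is $\theta$ by iterated expectations. The hypercontractive inequality \citep{Nelson} states that $\|\bar w(v+\xi/\sqrt K)\|_{L^2}\leq\|w(v+\xi)\|_{L^{1+1/K}}$. By H\"older's inequality, the right side is at most $\theta(B/\theta)^{2/(K+1)}\leq e\theta$. The Paley--Zygmund inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:half}]
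We may assume $2s_0\leq n_0$, since otherwise $A=\emptyset$ works. Once the number of draws and the bound on $|A|$ are fixed, the randomized rules form a convex, weak$^*$ compact set. The error probability at each $u$ is affine and continuous on this set. By the minimax theorem, it suffices to obtain average error probability at most $1/2$ under each finitely supported prior, with bounds that do not depend on the prior. We may take the prior to be symmetric, because the rule can first apply a common random sign change to all draws. Let $U_0$ have this prior.

The rule works in rounds, each of which uses new draws. Coordinates that have been selected are replaced by pure noise. We construct symmetric vectors $U_r$ with $|U_{r+1}|\leq|U_r|$. Unless a round has failed, in the sense defined below, $U_r$ is the part of $U_0$ that is still unselected after $r$ rounds. We stop as soon as $\Pr(\|U_r\|^2\geq2s_0)<1/4$. The stopping decision and all tuning choices depend only on the law of $U_r$.

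\textit{Choice of scale.} Suppose that we have not stopped. Let $J=\lceil\sqrt{\log N}\rceil$ and $g_i=G(2^iU_r)$ for $0\leq i\leq J$. By Lemma \ref{lem:G},
\begin{equation}
10\leq t_0/10\leq g_0\leq\dots\leq g_J\leq4^{J+1}N.
\label{eq:range}
\end{equation}
There is thus an $i<J$ with $g_{i+1}\leq\Lambda g_i$, where $\Lambda\equiv(4^{J+1}N)^{1/J}\leq\Gamma$. Put
\[
a=2\cdot4^i\leq\Gamma,\qquad V=\sqrt a\,U_r,\qquad q=\frac{s_0}{400ad}.
\]
Since $\|V\|^2\leq4as_0$, we have $4qE\|V\|^2+4\leq0.08\,t_0\leq g_i$. With $H=H(V)$, Lemma \ref{lem:round} gives
\begin{equation}
G\big(2^{i+1}(U_r)_H\big)\geq g_i.
\label{eq:piece}
\end{equation}

\textit{Selection.} For $v$ in the support of $V$, we have $0\leq w_j(y)\leq ay_j^2$ and $v_j^2\leq a$. The second moment of $w_j(v+\xi)$ is therefore at most $Ca^4$. Also $q\geq1/(40aN)$, because $\sqrt d\leq N$. So Lemma \ref{lem:smooth} applies to every $j\in H(v)$ with an integer $K\leq C\log N$. An observation $V+\xi/\sqrt K$ can be formed from $aK$ draws from $N(U_r,I)$. Form $\lceil C\log N\rceil$ independent observations of this kind, and select $j$ if $\bar w_j\geq q/2$ at any of them. Call the selected set $A_r$.

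The round \textit{fails} if $H\not\subset A_r$. By a union bound, and by choosing $C$ large, the probability of failure can be made smaller than any fixed power of $1/N$. Moreover
\[
\sum_jEw_j(y)=E\sum_jV_j^2(1+V_j^2)\leq4a(1+a)s_0,
\]
so Markov's inequality gives $E|A_r|\leq Ca^3d\log N\leq\Gamma d$. Set $U_{r+1}=(U_r)_{A_r^c}$ if the round does not fail, and $U_{r+1}=0$ if it does. The law of $(A_r,H)$ given $U_r$ depends only on $|U_r|$. Hence $U_{r+1}$ is symmetric.

\textit{Number of rounds.} By construction $|U_{r+1}|+|(U_r)_H|\leq|U_r|$. Lemma \ref{lem:G}(c) and (\ref{eq:piece}) give
\[
G(2^{i+1}U_{r+1})\leq g_{i+1}-g_i\leq(1-1/\Lambda)g_{i+1}.
\]
The values at the other scales do not increase. Therefore $\sum_{k=0}^J\log G(2^kU_r)$ falls by at least $1/\Lambda$ in every round after which we do not stop. By (\ref{eq:range}), there are at most $1+\Lambda(J+1)\log(4^{J+1}N)\leq\Gamma$ rounds.

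Choose the constants so that the probability of any failure is at most $1/16$. By Markov's inequality, $\sum_r|A_r|$ exceeds a suitable bound $\Gamma d$ with probability at most $1/16$. The rule returns the union of its selections if its size is within that bound, and the empty set otherwise. It agrees with the construction above until the first failure. Its average error probability is thus at most $1/4+1/16+1/16$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
First suppose that we have $\Gamma$ draws from $N(u,I)$. By adding noise, we can simulate draws whose mean is any known coordinatewise shrinkage of $u$. Such means remain in $\mathcal{U}$. We proceed in stages and maintain a bound $B$ on the squared norm of the unselected part of $u$. We start with $B=n_0$ and stop when $B<4s_0$.

At a given stage, let $v$ be the unselected part multiplied by $\sqrt{4s_0/B}$. Average $\lceil C\log N\rceil$ draws from $N(v,I)$. Select the coordinates whose average exceeds $3/4$ in absolute value, provided that there are at most $16s_0$ of them. With probability at least $1-N^{-3}$, every average is within $1/4$ of its mean. On that event the size condition holds, and the remaining coordinates of $v$ lie in $[-1,1]$. Apply Lemma \ref{lem:half} to the remaining vector $\lceil3\log_2N\rceil$ times independently, and select the union. With probability at least $1-2N^{-3}$, the stage reduces the bound from $B$ to $B/2$.

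There are at most $\log_2N$ stages. We therefore select at most $\Gamma d$ coordinates, and $E\|u_{A^c}\|^2\leq4s_0+1$. By sufficiency, one draw from $N(u,I)$ can be converted into $k$ independent draws from $N(u/\sqrt k,I)$. Apply the construction to $u/\sqrt k\in\mathcal{U}$, where $k\leq\Gamma$ is the number of draws required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lik}]
The distributional statements follow from joint normality. Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio is $\sum_k\|b\|^kh_k(\tau+Y)h_k(\ip{X}{b}/\|b\|)$. Given $Y$, the mean under $Q_{0,0}$ of the product of two such ratios is
\[
\sum_k\rho^kh_k(\tau+Y)^2=(1-\rho^2)^{-1/2}\exp\Big(\frac{\rho(\tau+Y)^2}{1+\rho}\Big).
\]
Integrating over $Y$ gives the result.
\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:ATT}]
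Write $\Delta\equiv\sqrt{d/(n_0n_1)}$.

\textit{Selection.} An orthogonal transformation of the first half of the controls yields $n_0/2-1\geq n_0/4$ independent centered observations. Add independent standard normal noise to their outcomes. Denote the resulting outcome vector by $\mathbf{y}$ and the covariate matrix by $\mathbf{X}$. The outcome variance is $\omega=1+\sigma^2+\|b\|^2\in[1,3]$. Given $\mathbf{y}$,
\[
\mathbf{X}^\top\mathbf{y}/\|\mathbf{y}\|\sim N\big(\|\mathbf{y}\|b/\omega,\ I-bb^\top/\omega\big).
\]
If $\|\mathbf{y}\|<\sqrt{n_0}/10$, select nothing. This has probability at most $e^{-cn_0}$. Otherwise multiply the statistic by $\theta=\sqrt{n_0}/(10\|\mathbf{y}\|)$ and add $\sqrt{1-\theta^2}\,\xi$. The result is normal with mean $u=\sqrt{n_0}\,b/(10\omega)\in\mathcal{U}$ and covariance $I-\theta^2bb^\top/\omega$. Since $\|b\|^2/\omega\leq1/2$, its density is at most $\sqrt2$ times that of $N(u,I)$. Apply the rule of Lemma \ref{lem:select} to it.

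In cases (A) and (B), apply the rule also to $\sqrt{n_1}/2$ times the first-half difference in covariate means, with noise added to make the covariance $I$. The mean of this statistic is $\sqrt{n_1}\,\mu/2\in\mathcal{U}$. The union $A$ of the selected sets satisfies
\begin{equation}
|A|\leq\Gamma d,\qquad E\|b_{A^c}\|^2\leq\Gamma s_0/n_0,
\label{eq:sel}
\end{equation}
and in cases (A) and (B) also $E\|\mu_{A^c}\|^2\leq\Gamma s_0/n_1$.

\textit{Upper bound.} In the second halves, let $\hat\mu$ be the difference in covariate means and let $\bar e$ be the mean control error. The estimator (\ref{eq:est}) minus its counterpart with known $\beta_0$ equals
\[
-\bar e-\ip{\hat\mu}{(\hat b-b)_A}+\ip{\hat\mu-\mu}{b_{A^c}}+\ip{\mu_{A^c}}{b_{A^c}}.
\]
By normality, $\hat b$, $\hat\mu$ and $A$ are independent. The first two are unbiased, with covariance matrices at most $12I/n_0$ and $4I/n_1$. By (\ref{eq:sel}) and $s_0\leq20d$, the first three terms have total expected absolute value at most $Cn_0^{-1/2}+\Gamma\Delta$.

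For the last term we use the Cauchy--Schwarz inequality. If $d\geq n_1^2$, then $s_0\leq20d/n_1$, and $\|\mu\|\leq1$ gives the bound $\sqrt{\Gamma s_0/n_0}\leq\Gamma\Delta$. If $d<n_1^2$, then $s_0\leq20\sqrt d$. In cases (A) and (B) the bound is then $\Gamma s_0/\sqrt{n_0n_1}\leq\Gamma\Delta$. When $\mathcal{W}=\mathcal{B}$, it is
\[
\sqrt{\Gamma s_0/n_0}\leq\big(\Gamma\Delta\sqrt{n_1/n_0}\big)^{1/2},
\]
and $\sqrt{n_1/n_0}\leq n_1^{-1/2}$ in case (C). Let $\tilde\gamma$ be the mean of $Y_i-\beta_0(X_i)$ over all treated units. In all three cases we have shown that
\begin{equation}
E|\hat\gamma-\tilde\gamma|\leq Cn_0^{-1/2}+\Gamma\Delta+\big(\Gamma\Delta\,n_1^{-1/2}\big)^{1/2}.
\label{eq:oracle}
\end{equation}
Since $E|\tilde\gamma-\gamma|\leq Cn_1^{-1/2}$, the upper bound follows.

\textit{Lower bound.} Shifting the mean of a normal treated outcome gives $R_{ATT}\geq cn_1^{-1/2}$. This settles the case $d=1$. Otherwise take a profile $T$ of size $s$, and put
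\[
t=\log E\exp\ip{T}{T'},\qquad\kappa=(1+s/n_1+t)^{-1/2}\leq1.
\]
Let $U_j=\pm\sqrt{T_j}$ with independent random signs. Jensen's inequality and $\cosh x\leq e^{x^2/2}$ give
\begin{equation}
Ee^{\lambda\ip{U}{U'}}\leq Ee^{\lambda^2\ip{T}{T'}/2}\leq e^{\lambda^2t/2},\qquad|\lambda|\leq1.
\label{eq:mgf}
\end{equation}

Let $\epsilon=1/100$. Under both hypotheses, $b=\epsilon U/\sqrt{n_0}$, the controls have law $Q_{b,0}$, and the treated outcomes are independent standard normal variables. Under the first hypothesis $\mu=0$. Under the second, $\mu=\epsilon\kappa U/\sqrt{n_1}$. This vector has norm at most one and the same support as $b$, and it equals $\kappa b$ if $n_0=n_1$. It therefore lies in $\mathcal{W}$ in all three cases. The ATT is constant under each hypothesis, and the two values differ by $\epsilon^2\kappa s/\sqrt{n_0n_1}$.

The control sample has the same law under both hypotheses. Let $\ell$ be its likelihood ratio with respect to $Q_{0,0}^{\otimes n_0}$, so that $\Pr(\ell<1/10)\leq1/10$. Given the control sample, the chi-square divergence of the second hypothesis from the first is
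\[
\chi^2=E\big[\exp(\epsilon^2\kappa^2\ip{V}{V'})\mid\text{controls}\big]-1,
\]
where $V$ and $V'$ are independent draws from the posterior of $U$. By Lemma \ref{lem:lik}, the law of $(V,V')$ restricted to the event $\ell\geq1/10$ has density at most
\[
10\big(1-\epsilon^2\ip{v}{v'}/n_0\big)^{-n_0}\leq10\exp\big(2\epsilon^2\max\{\ip{v}{v'},0\}\big)
\]
with respect to the law of $(U,U')$. Split according to whether $\ip{V}{V'}\leq20/\kappa^2$. Using $3\epsilon^2\leq1/2$, (\ref{eq:mgf}) and $\kappa^{-2}\geq1+t$, we get
\begin{align*}
E\big[\chi^2\,1\{\ell\geq1/10\}\big]&\leq e^{20\epsilon^2}-1+10e^{-10/\kappa^2}Ee^{\ip{U}{U'}}\\
&\leq e^{20\epsilon^2}-1+10e^{-10}<0.01.
\end{align*}
The total variation distance between the two mixtures is thus at most $0.1+\frac12\sqrt{0.01}$. By Le Cam's two-point argument, $R_{ATT}\geq c\kappa s/\sqrt{n_0n_1}$. The supremum of $\kappa s$ over profiles is $\sqrt d$.
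\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ATE}]
The ATE is the average, with weights $\pi$ and $1-\pi$, of the effects on the treated and on the untreated. Keep $n_1$ controls and apply case (B) of Proposition \ref{prop:ATT} twice, the second time with the strata exchanged. This gives the upper bound.

The lower bound $cn_1^{-1/2}$ holds as before. Take a profile for $n_0=n_1$, and define $U$, $\kappa$ and $\epsilon$ as above. Let the controls have law $Q_{0,0}$ under both hypotheses. Let the treated have law $Q_{0,0}$ under the first, and $Q_{v,1}$ with $v=\epsilon\sqrt{\kappa/n_1}\,U$ under the second. Then $\mu=b_1=v\in\mathcal{F}$ under the second hypothesis, and the two ATEs differ by $(1-\pi)\epsilon^2\kappa s/n_1$. By Lemma \ref{lem:lik}, Jensen's inequality and (\ref{eq:mgf}), the chi-square divergence of the second hypothesis from the first satisfies
\[
1+\chi^2\leq E\exp\big(3\epsilon^2\kappa|\ip{U}{U'}|\big)\leq(2e^{1/2})^{3\epsilon^2}<1.01.
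\]
Le Cam's argument and the supremum over profiles complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:CLT}]
Multiply (\ref{eq:oracle}) by $\sqrt{n_1}$, and note that $\sqrt{n_1}\,\Delta=\sqrt{d/n_0}$. The second statement follows from the lower bound in Proposition \ref{prop:ATT}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Write $t=\log E\exp\ip{T}{T'}$. Jensen's inequality gives $t\geq\|ET\|^2\geq s^2/p$. Assign each value of $T$ to one member of $\mathcal{S}$ that contains its support. Two copies are assigned to the same member with probability at least $1/L$. Given that member, their mean inner product is at least $s^2/K$. Hence $t\geq s^2/K-\log L$. If $s^2\geq2K\log L$, the ratio in (\ref{eq:d}) is at most $2K$. Otherwise we bound it by $\min(p,s^2,sn_1)$. This proves (\ref{eq:count}). Together with $d\leq n_0n_1$, it gives the upper bounds for the table.

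For the lower bounds we may ignore the constraint $s\leq n_0$. If the constraint fails, multiply $T$ by $n_0/s$. The new value of $t$ is at most $(n_0/s)^2$ times the old one. The new ratio is then at least one third of the minimum of $n_0n_1$ and the old ratio.

The indicator of a fixed admissible set of size $K$ gives a ratio of at least $K/3$. This accounts for the terms $gk$ and $k^2$. For the remaining terms, let $Z$ be the size of the intersection of two independent uniform $j$-element subsets of $M$ objects. Comparison with sampling with replacement \citep{Hoeffding} gives
\begin{equation}
Ee^{\lambda Z}\leq\exp\big((e^\lambda-1)j^2/M\big)\leq\exp(2\lambda j^2/M),\qquad0\leq\lambda\leq1.
\label{eq:hyper}
\end{equation}

For groups, let $T$ equal $k^{-1/2}$ on $g$ uniformly chosen groups and zero elsewhere. Then $s=g\sqrt k$ and $t\leq2g^2/M=2s^2/p$. Ordinary sparsity is the case of groups of size one.

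For the array, let $T$ equal $(2k)^{-1/2}$ on a uniformly chosen submatrix and zero elsewhere. Then $s^2=k^3/2$ and $\ip{T}{T'}=Z_1Z_2/(2k)$, where $Z_1$ and $Z_2$ are the independent row and column overlaps. Applying (\ref{eq:hyper}) to $Z_1$ and then to $Z_2$ gives $t\leq2k^3/M^2=4s^2/p$.

In both constructions the ratio in (\ref{eq:d}) is at least $c\min(p,s^2,sn_1)$, as required.
\end{proof}

\end{document}
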